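\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,parskip}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\hX}{\hat X}
\newcommand{\hY}{\hat Y}
\newcommand{\Ex}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}

\title{\bf A short proof of the concentration theorem for semiparametric two-sample testing of random graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two random dot product graphs on the same vertices can be compared through the distance between their adjacency spectral embeddings. Tang, Athreya, Sussman, Lyzinski and Priebe justified this test by showing that the Frobenius error of the embedding concentrates around an explicit constant. We give a short proof of their theorem. One identity in the eigenbasis of the adjacency matrix replaces the separate perturbation lemmas for eigenvalues and eigenvectors. What remains is the norm of an affine function of the edges, which concentrates by convexity. The resulting bound is stronger than the original and has explicit constants. We deduce the validity and consistency of the tests for equality, scaling and diagonal transformation, and we correct an auxiliary claim in the original statement.
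\end{abstract}

\noindent{\it Keywords:} random dot product graph, adjacency spectral embedding, two-sample testing

\section{Introduction}

To decide whether two networks have the same latent positions, one can estimate both sets of positions and ask whether the estimates are too far apart. Calibrating such a test requires the size of the estimation error. For a random dot product graph with latent positions $X$ and adjacency spectral embedding $\hX$, Theorem~2.1 of Tang et al.\ \cite{T} supplies it: for a suitable orthogonal $W$, the error $\|\hX-XW\|_F$ is close to a deterministic number $C(X)$. Their testing theorems all rest on this result.

Our aim is to prove it with as little machinery as possible. Write the adjacency matrix as $A=P+E$ with $P=XX^\top$. Let $u$ be a unit eigenvector of $P$ with eigenvalue $\lambda>0$, and let $\hat x$ be the matching column of $\hX$. The main task is to show that $\hat x$ is close to $\lambda^{-1/2}Au$. We start from
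\[
A(A-\lambda I)u=AEu=PEu+E^2u .
\]
Both terms on the right are of second order, the first because it involves only a $d\times d$ compression of the noise, where $d$ is the rank of $P$. In the eigenbasis of $A$, each coordinate of the error we want to bound is the corresponding coordinate of $AEu$ divided by a large number, apart from a cosine that is nearly one. This treats the direction and the length of $\hat x$ together.

The contribution of this paper is the resulting proof, which consists of Lemma~\ref{lem:det}, Lemma~\ref{lem:conc} and a substitution. It quotes Weyl's inequality, the matrix Bernstein inequality and Talagrand's inequality for convex functions, and no result on eigenvectors. We also show that Talagrand's inequality can be avoided if only the original bound is wanted.

\subsection{Related Work}

The proof in \cite{T} splits $\hX-XW$ into three terms. Two are bounded through a chain of earlier results: the Davis--Kahan theorem, second-order estimates for the eigenvalues and for the eigenvector overlaps \cite{A16}, and a power-method lemma \cite{L14}. The third is handled by resampling each edge in a quadratic form and applying a logarithmic Sobolev inequality.

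The closest later treatments \cite{L17,TP,survey} allow repeated eigenvalues, at the price of a random $W$. They introduce a Procrustes matrix, show that it nearly intertwines the two eigenvalue matrices and then their square roots, and bound several residuals. They keep the edge-resampling calculation, as does \cite[Lemma~A.8]{ATP}. Related expansions have been obtained from matrix series \cite{CTP}, leave-one-out arguments \cite{AFWZ} and a Riemannian Newton step \cite{ZL}; those papers pursue finer norms or more general estimators. Our proof needs no eigenvalue estimate beyond Weyl's, no intertwining lemma and no resampling calculation.

Several ideas are borrowed. The comparison of $\hX$ with one power iteration started at the truth is from \cite{A16,L14}. The cosine estimate \eqref{eq:cos} is the classical residual argument for the $\sin\theta$ theorem \cite{DK}. Applying Talagrand's inequality to a Euclidean norm, and locating the median from the second moment, is familiar from the distance estimates of Tao and Vu \cite{TV}. The passage from concentration to testing follows \cite{T}. The step that we have not seen elsewhere is the use of identity \eqref{eq:key}.

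\section{Setting}

\subsection{Random Dot Product Graphs}

\begin{definition}
Let $X\in\mathbb R^{n\times d}$ have rank $d$, and suppose $P=XX^\top=(p_{ij})$ has entries in $[0,1]$. We write $A\sim\mathrm{RDPG}(X)$ if $A$ is symmetric with zero diagonal and the $A_{ij}$, $i<j$, are independent Bernoulli$(p_{ij})$ variables.
\end{definition}

Put $E=A-P$. Write $P=USU^\top$, where $U$ has orthonormal columns $u_1,\dots,u_d$ and $S$ is diagonal with entries $\lambda_1\ge\dots\ge\lambda_d>0$. Set $\lambda_j=0$ for $j>d$. The deterministic matrix $W=X^\top US^{-1/2}$ is orthogonal, and $XW=US^{1/2}$. We use $\|\cdot\|$ for the spectral or Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\mathcal O(d)$ for the orthogonal group.

\subsection{Hypothesis Testing}

We observe $A_n\sim\mathrm{RDPG}(X_n)$ and $B_n\sim\mathrm{RDPG}(Y_n)$, which may be dependent. The three null hypotheses of \cite{T} say that, for some $O\in\mathcal O(d)$,
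\begin{itemize}
\item[(a)] (equality) $X_n=Y_nO$;
\item[(b)] (scaling) $X_n=c_nY_nO$ for some $c_n>0$;
\item[(c)] (diagonal transformation) $X_n=D_nY_nO$ for some positive diagonal $D_n$.
\end{itemize}
Each is tested against its negation. We drop the index $n$ when convenient.

\subsection{Adjacency spectral embedding and its concentration}

\begin{definition}
The adjacency spectral embedding of $A$ is $\hX=U_AS_A^{1/2}$. Here $S_A$ is diagonal and lists the $d$ largest eigenvalues of $|A|=(A^2)^{1/2}$ in decreasing order, and $U_A$ holds corresponding orthonormal eigenvectors.
\end{definition}

The signs of the columns are arbitrary, so a statement with a deterministic $W$ needs a convention. As is implicit in \cite{T}, we take the $k$th column of $U_A$ to have nonnegative inner product with $u_k$. The test statistics do not depend on this choice.

For a nonnegative matrix $M$ with singular values $\sigma_1\ge\sigma_2\ge\cdots$, let
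\[
\delta(M)=\max_i\sum_jM_{ij},\qquad
\gamma_1(M)=\min_{k\le d}\frac{\sigma_k-\sigma_{k+1}}{\delta(M)},\qquad
\gamma_2(M)=\frac{\sigma_d-\sigma_{d+1}}{\delta(M)} .
\]
Without an argument, these symbols refer to $P$. The smallest eigengap is $g=\gamma_1\delta$. The $d$ gaps sum to $\lambda_1$, which is at most the largest row sum, so
\begin{equation}\label{eq:basic}
g\le\lambda_d=\gamma_2\delta,\qquad \lambda_1\le\delta,\qquad d\gamma_1\le1 .
\end{equation}
The centering constant is defined by
\[
C(X)^2=\operatorname{tr}\bigl(S^{-1/2}U^\top\Ex[E^2]\,US^{-1/2}\bigr)=\Ex\|EUS^{-1/2}\|_F^2 .
\]
Asymptotic statements use the standing assumption of \cite{T}.

\begin{assumption}\label{as}
The rank $d$ is fixed, and there are $c_0,\epsilon>0$ such that $\gamma_1(P_n)>c_0$ and $\delta(P_n)>(\log n)^{2+\epsilon}$ for all large $n$.
\end{assumption}

The concentration theorem itself does not need it.

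\begin{theorem}\label{thm:conc}
Let $n\ge4$, $0<\eta<1/2$ and $L=\log(n/\eta)$. Suppose that the nonzero eigenvalues of $P$ are distinct and that $\delta\ge L$. Then $C(X)\le\sqrt{d/\gamma_2}$ and, with probability at least $1-3\eta$,
\begin{equation}\label{eq:main}
\Bigl|\,\|\hX-XW\|_F-C(X)\Bigr|\le\frac{255\sqrt d\,L}{\gamma_1^2\sqrt\delta}.
\end{equation}
\end{theorem}

This contains the bound of \cite[Theorem~2.1]{T}.

\begin{corollary}\label{cor}
Suppose that the nonzero eigenvalues of $P$ are distinct and that $\delta>(\log n)^{2+\epsilon}$ for some $\epsilon>0$. Let $c>0$, $n\ge\max\{4,e^{1+c}\}$ and $n^{-c}<\eta<1/2$. Then, with probability at least $1-3\eta$,
\begin{equation}\label{eq:orig}
\Bigl|\,\|\hX-XW\|_F-C(X)\Bigr|\le\frac{255\,d^{3/2}\log(n/\eta)}{C(X)\sqrt{\gamma_1^7\delta}}.
\end{equation}
Moreover, under Assumption~\ref{as}, $\|\hX_n-X_nW_n\|_F-C(X_n)\to0$ almost surely.
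\end{corollary}

\begin{remark}
Theorem~2.1 of \cite{T} also asserts that Assumption~\ref{as} keeps $C(X)$ away from zero. This is false without a further hypothesis. If $X$ is the all-ones vector, then $\gamma_1=1$, $\delta=n$ and $E=-I$, so $C(X)^2=1/n$. The assertion does hold if $p_{ij}\le1-\kappa$ for all $i\ne j$ and a fixed $\kappa>0$. In that case we show in the appendix that
\begin{equation}\label{eq:lower}
C(X)^2\ge\kappa d\,(1-1/\lambda_d).
\end{equation}
Since \eqref{eq:main} does not divide by $C(X)$, none of our results needs a lower bound.
\end{remark}

\section{Main results}

We now state the consequences for testing. Write $s(M)=\sqrt{d/\gamma_2(M)}$. A statistic is set to zero whenever its formula is undefined.

\subsection{Equality case}

Let $\rho(Z,Z')=\min_{O\in\mathcal O(d)}\|ZO-Z'\|_F$, which is a pseudometric, and put
\[
T_n=\frac{\rho(\hX_n,\hY_n)}{s(A_n)+s(B_n)},\qquad d_n=\rho(X_n,Y_n).
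\]

\begin{theorem}\label{thm:eq}
Let $\{X_n\}$ and $\{Y_n\}$ satisfy Assumption~\ref{as}, and fix $C>1$ and $\alpha,\beta\in(0,1)$. For all sufficiently large $n$:
\begin{itemize}
\item[(i)] if the null hypothesis holds, then $\Pr(T_n\ge C)\le\alpha$;
\item[(ii)] if $d_n\ge8C\sqrt{d/c_0}$, then $\Pr(T_n\ge C)\ge1-\beta$.
\end{itemize}
\end{theorem}

In particular, the power tends to one if $d_n\to\infty$ along the indices where the null fails. Together with (i), this is \cite[Theorem~3.1]{T}.

\subsection{Scaling and diagonal transformation cases}

For hypothesis (b), let $\Phi(Z)=Z/\|Z\|_F$ and $w(Z)=2/\|Z\|_F$. For hypothesis (c), let $\Phi$ scale each row $Z_i$ to unit length, and let $w(Z)=2/\min_i\|Z_i\|$. In both cases put
\[
T_n=\frac{\rho(\Phi(\hX_n),\Phi(\hY_n))}{w(\hX_n)s(A_n)+w(\hY_n)s(B_n)},\qquad
d_n=\frac{\rho(\Phi(X_n),\Phi(Y_n))}{w(X_n)+w(Y_n)} .
\]
These are the statistics of \cite{T}, and $d_n$ is half the separation used there. The next result therefore contains \cite[Theorems~3.2 and~5.1]{T}.

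\begin{theorem}\label{thm:other}
With these definitions, Theorem~\ref{thm:eq} holds for hypothesis (b). It holds for hypothesis (c) if, in addition, both sequences satisfy $\min_i\|X_i\|>(\log n/\sqrt{\delta})^{1-\epsilon_2}$ for some $\epsilon_2>0$ and all large $n$.
\end{theorem}

\section{Discussion}

Distinct eigenvalues serve only to make $W$ deterministic. The argument of Lemma~\ref{lem:det} also gives an expansion of the kind used in \cite{TP,survey}. Suppose only that $\|E\|<\lambda_d/2$, and put $H=U_A^\top U$. Taking $m_j=\mu_j+\sqrt{\lambda\mu_j}$ for every $j\le d$ on the right of \eqref{eq:key} turns its left side into $Au-\sqrt\lambda\,\hX He_k$. Hence $\|AUS^{-1/2}-\hX H\|_F\le2\lambda_d^{-3/2}\|AEU\|_F$. The singular values of $H$ lie in $[0,1]$, so, as in \eqref{eq:cos}, its orthogonal polar factor $O$ satisfies $\|H-O\|_F\le d-\|H\|_F^2\le4d\|E\|^2/\lambda_d^2$. Therefore
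\[
\|\hX O-AUS^{-1/2}\|_F\le\frac{2\|AEU\|_F}{\lambda_d^{3/2}}+\frac{4d\,\|A\|^{1/2}\|E\|^2}{\lambda_d^2}.
\]
We have not tried to optimize the constants. They are too large to be useful for calibrating tests on small graphs.

\appendix
\section{Additional lemmas and proofs}

Throughout, $n\ge4$, $0<\eta<1/2$ and $\delta\ge L=\log(n/\eta)$. Note that $L>1$.

\subsection*{Established bounds}

Weyl's inequality says that adding a symmetric $E$ to a symmetric matrix moves each ordered eigenvalue, and each ordered singular value, by at most $\|E\|$. We also use two general tail bounds.

\begin{proposition}[Matrix Bernstein; {\cite[Theorem~1.4]{Tr}}]\label{prop:bern}
Let $Z_e$ be independent, centered, symmetric $m\times m$ matrices with $\|Z_e\|\le1$ and $\|\sum_e\Ex Z_e^2\|\le v$. Then, for $t>0$,
\[
\Pr\Bigl(\bigl\|\textstyle\sum_eZ_e\bigr\|\ge t\Bigr)\le2m\exp\bigl(-t^2/(2v+2t/3)\bigr).
\]
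\end{proposition}

\begin{proposition}[Talagrand; see {\cite[Theorem~7.12]{BLM}}]\label{prop:tal}
Let $f$ be a convex function of independent $[0,1]$-valued variables that is $\ell$-Lipschitz in the Euclidean norm, and let $m$ be a median of $f$. Then $\Pr(|f-m|>\ell t)\le4e^{-t^2/4}$ for $t>0$.
\end{proposition}

Apply Proposition~\ref{prop:bern} to $E_{ij}(e_ie_j^\top+e_je_i^\top)$, $i<j$, with $v=\delta$ and $t=3\sqrt{\delta L}\le3\delta$. The tail is at most $2ne^{-9L/4}\le\eta$. The diagonal of $E$ has norm at most $1$, so we recover the familiar bound (cf.\ \cite{O})
\begin{equation}\label{eq:spec}
\|E\|\le4\sqrt{\delta L}\quad\text{with probability at least }1-\eta .
\end{equation}

\subsection*{Additional lemmas}

Since $PUS^{-1/2}=XW$, we have
\begin{equation}\label{eq:dec}
\hX-XW=EUS^{-1/2}+R,\qquad\text{where } R=\hX-AUS^{-1/2}.
\end{equation}
The first lemma bounds $R$. It is deterministic and does not require $E$ to be small.

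\begin{lemma}\label{lem:det}
If $g>0$, then
\[
\|R\|_F\le\frac{2\lambda_1\|U^\top EU\|_F}{g^{3/2}}+\frac{14\sqrt{d\lambda_1}\,\|E\|^2}{g^2}.
\]
\end{lemma}

\begin{proof}
Fix $k\le d$. Write $\lambda=\lambda_k$, $u=u_k$ and $\theta=2\|E\|/g$, and let $\hat x$ be the $k$th column of $\hX$. We claim that
\begin{equation}\label{eq:col}
\|\hat x-\lambda^{-1/2}Au\|\le2g^{-3/2}\|AEu\|+3\theta^2\sqrt\lambda .
\end{equation}
Both $\|\hat x\|^2=\sigma_k(A)$ and $\|Au\|$ are at most $\lambda+\|E\|\le(1+\theta/2)\lambda$. So the left side is at most $(2+\theta)\sqrt\lambda$, which settles the case $\theta\ge1$.

Let $\theta<1$, and let $A$ have eigenvalues $\mu_1\ge\dots\ge\mu_n$ and orthonormal eigenvectors $v_j$. Weyl's inequality gives $|\mu_j-\lambda_j|<g/2$. Hence $|\mu_j-\lambda|>g/2$ for $j\ne k$, and $\mu_1>\dots>\mu_d>g/2>|\mu_j|$ for $j>d$. We may thus take $\hat x=\sqrt{\mu_k}\,v_k$ and expand $u=\sum_ja_jv_j$ with $a_k\ge0$. Since $Eu=(A-\lambda I)u$,
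\[
Eu=\sum_ja_j(\mu_j-\lambda)v_j,\qquad AEu=\sum_ja_j\mu_j(\mu_j-\lambda)v_j .
\]
The first expansion gives
\begin{equation}\label{eq:cos}
1-a_k\le1-a_k^2=\sum_{j\ne k}a_j^2\le\frac{4\|Eu\|^2}{g^2}\le\theta^2 .
\end{equation}
Now set $m_j=\mu_j-\lambda$ for $j\ne k$, and $m_k=\mu_k+\sqrt{\lambda\mu_k}$. Because $(\mu_k-\sqrt{\lambda\mu_k})\,m_k=\mu_k(\mu_k-\lambda)$,
\begin{equation}\label{eq:key}
Au-a_k\sqrt\lambda\,\hat x=\sum_j\frac{a_j\mu_j(\mu_j-\lambda)}{m_j}\,v_j .
\end{equation}
Every $|m_j|$ exceeds $g/2$, so this vector has norm at most $2\|AEu\|/g$. Dividing by $\sqrt\lambda\ge\sqrt g$ and adding $(1-a_k)\|\hat x\|\le3\theta^2\sqrt\lambda$ proves \eqref{eq:col}.

Taking the Euclidean norm of \eqref{eq:col} over $k$ yields
\[
\|R\|_F\le2g^{-3/2}\|AEU\|_F+12\sqrt{d\lambda_1}\,\|E\|^2/g^2 .
\]
Finally, $AEU=US(U^\top EU)+E^2U$ has Frobenius norm at most $\lambda_1\|U^\top EU\|_F+\sqrt d\,\|E\|^2$, and $g^{-3/2}\le\sqrt{\lambda_1}/g^2$.
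\end{proof}

The second lemma handles both $EUS^{-1/2}$ and $U^\top EU$.

\begin{lemma}\label{lem:conc}
Let $M,N$ be deterministic matrices and $f=\|MEN\|_F$. With probability at least $1-\eta$,
\[
\bigl|f-(\Ex f^2)^{1/2}\bigr|\le9\|M\|\,\|N\|\sqrt L .
\]
\end{lemma}

\begin{proof}
As a function of $(A_{ij})_{i<j}$, $f$ is the norm of an affine map. It is therefore convex, and it is Lipschitz with constant $\ell=\sqrt2\|M\|\|N\|$. Let $m$ be a median. By Minkowski's inequality and Proposition~\ref{prop:tal},
\[
\bigl|(\Ex f^2)^{1/2}-m\bigr|^2\le\Ex(f-m)^2\le\ell^2\int_0^\infty8te^{-t^2/4}\,dt=16\ell^2 .
\]
Also $|f-m|\le2\ell\sqrt L$ except with probability $4e^{-L}\le\eta$. The two deviations add up to at most $6\ell\sqrt L$.
\end{proof}

\subsection*{Proofs of main results}

\begin{proof}[Proof of Theorem~\ref{thm:conc}]
We need two second moments. By independence, $D=\Ex[E^2]$ is diagonal, with
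\[
D_{ii}=p_{ii}^2+\sum_{j\ne i}p_{ij}(1-p_{ij})\le\delta .
\]
Hence $C(X)^2=\sum_ku_k^\top Du_k/\lambda_k\le d/\gamma_2$. Next, for unit vectors $x,y$,
\begin{equation}\label{eq:bil}
x^\top Ey=-\sum_ip_{ii}x_iy_i+\sum_{i<j}(x_iy_j+x_jy_i)E_{ij}.
\end{equation}
The first sum is at most $1$ in absolute value. The squared coefficients in the second add up to at most $2$, and $\operatorname{Var}E_{ij}\le1/4$. So $\Ex(x^\top Ey)^2\le3/2$, and $\Ex\|U^\top EU\|_F^2\le3d^2/2$.

By \eqref{eq:spec} and two applications of Lemma~\ref{lem:conc}, with probability at least $1-3\eta$,
\begin{gather*}
\|E\|^2\le16\delta L,\qquad \|U^\top EU\|_F\le2d+9\sqrt L\le11dL,\\
\bigl|\,\|EUS^{-1/2}\|_F-C(X)\bigr|\le9\sqrt{L/\lambda_d}\le\frac{9\sqrt d\,L}{\gamma_1^2\sqrt\delta}.
\end{gather*}
On this event, Lemma~\ref{lem:det} and \eqref{eq:basic} give
\begin{equation}\label{eq:R}
\|R\|_F\le\frac{22\,dL}{\gamma_1^{3/2}\sqrt\delta}+\frac{224\sqrt d\,L}{\gamma_1^2\sqrt\delta}\le\frac{246\sqrt d\,L}{\gamma_1^2\sqrt\delta}.
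\end{equation}
The triangle inequality in \eqref{eq:dec} now yields \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Here $L\le(1+c)\log n\le(\log n)^2<\delta$, so Theorem~\ref{thm:conc} applies. Multiply the right side of \eqref{eq:main} by $\sqrt{d/\gamma_1}/C(X)\ge1$. The result is $255\,dL/(C(X)\sqrt{\gamma_1^5\delta})$, which is at most the right side of \eqref{eq:orig}. For the last claim, take $\eta=n^{-2}$ in \eqref{eq:main} and use the Borel--Cantelli lemma.
\end{proof}

\begin{proof}[Proof of \eqref{eq:lower}]
With $r_i=\sum_jp_{ij}$ we have $D_{ii}\ge\kappa(r_i-1)$. For every $y$,
\[
\sum_ir_iy_i^2-y^\top Py=\tfrac12\sum_{i,j}p_{ij}(y_i-y_j)^2\ge0 .
\]
Taking $y=u_k$ gives $u_k^\top Du_k\ge\kappa(\lambda_k-1)$. Divide by $\lambda_k$ and sum over $k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eq}]
Take $\eta=1/n$, so that $L=o(\sqrt\delta)$. Apply Proposition~\ref{prop:bern} with $m=1$ to each row sum of $A$. As in \eqref{eq:spec}, a union bound gives $|\delta(A)-\delta|\le4\sqrt{\delta L}$ with probability at least $1-\eta$. On the event \eqref{eq:spec}, Weyl's inequality gives $|\sigma_d(A)-\sigma_{d+1}(A)-\lambda_d|\le8\sqrt{\delta L}=o(\lambda_d)$. Thus $s(A)/s(P)\to1$ in probability.

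Now $1\le s(P)\le\sqrt{d/c_0}$, and Theorem~\ref{thm:conc} gives $\|\hX-XW\|_F\le s(P)+o(1)$ with probability at least $1-3\eta$. So, with probability tending to one,
\begin{equation}\label{eq:good}
\|\hX-XW\|_F<Cs(A)\le K,\qquad\text{where }K=2C\sqrt{d/c_0},
\end{equation}
and the same holds for the second graph. The rate depends only on $C$ and the constants in Assumption~\ref{as}. On these two events the triangle inequality for $\rho$ gives
\[
\Bigl|T_n-\frac{d_n}{s(A)+s(B)}\Bigr|<C .
\]
If $d_n=0$, then $T_n<C$. If $d_n\ge4K$, the fraction is at least $2C$, so $T_n>C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:other}]
We first check that $w(\hX)\le2w(X)$ with probability tending to one. In case (b) this follows from \eqref{eq:good} and $\|X\|_F^2\ge\lambda_d\to\infty$. In case (c), apply Lemma~\ref{lem:conc} with $M=e_i^\top$, $N=U$ and $\eta=n^{-2}$. Since $\Ex\|e_i^\top EU\|^2\le3d/2$, all rows of $EU$ have norm $O(\sqrt{\log n})$ with probability at least $1-1/n$. By \eqref{eq:dec} and \eqref{eq:R}, all rows of $\hX-XW$ then have norm $O(\log n/\sqrt\delta)=o(\min_i\|X_i\|)$ with probability tending to one, which suffices.

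Nonzero vectors satisfy $\bigl\|z/\|z\|-z'/\|z'\|\bigr\|\le2\|z-z'\|/\|z\|$. Applied to whole matrices in case (b) and to rows in case (c), this gives
\[
\rho(\Phi(\hX),\Phi(X))\le w(\hX)\|\hX-XW\|_F .
\]
The same statements hold for $Y$. Let $G$ be the denominator of $T_n$. By \eqref{eq:good}, with probability tending to one,
\[
\bigl|T_n-\rho(\Phi(X),\Phi(Y))/G\bigr|<C,\qquad CG\le2K\bigl(w(X)+w(Y)\bigr).
\]
Under the null $d_n=0$, so $T_n<C$. If $d_n\ge4K$, then $T_n>C$.
\end{proof}

\subsection*{A variant without Talagrand's inequality}

The proofs above are complete. We add that \eqref{eq:orig}, with constant $276$, also follows when Proposition~\ref{prop:tal} is replaced by two classical scalar bounds. Hoeffding's inequality \cite[Theorem~2.8]{BLM} says that a sum of independent centered variables, with ranges of lengths $c_e$, exceeds $t$ in absolute value with probability at most $2\exp(-2t^2/\sum c_e^2)$. Freedman's inequality \cite{F} says that the case $m=1$ of Proposition~\ref{prop:bern} holds for martingale differences bounded by $1$ whose conditional variances sum to at most $v$.

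Order the pairs $i<j$. For $0\le r\le\binom n2$, let $E^{(r)}$ keep the diagonal of $E$ and the entries of the first $r$ pairs, with zeros elsewhere. Apply Hoeffding's inequality to the partial sums of \eqref{eq:bil}, with $t=2\sqrt L$. A union bound over at most $n^4$ triples shows that, with probability at least $1-\eta$,
\begin{equation}\label{eq:hoef}
|x^\top E^{(r)}u_k|\le3\sqrt L\quad\text{for all $r$, $k$ and }x\in\{e_1,\dots,e_n,u_1,\dots,u_d\}.
\end{equation}
In particular $\|U^\top EU\|_F\le3d\sqrt L$, so \eqref{eq:R} holds on this event and \eqref{eq:spec}.

Fix $y=u_k$. If $(i,j)$ is the $r$th pair, put $z=E^{(r-1)}y$ and
\[
h_{ij}=2y_jz_i+2y_iz_j+(1-2p_{ij})(y_i^2+y_j^2).
\]
Telescoping $\|E^{(r)}y\|^2$ and using $E_{ij}^2=p_{ij}(1-p_{ij})+(1-2p_{ij})E_{ij}$ gives the martingale sum
\[
\|Ey\|^2-\Ex\|Ey\|^2=\sum_{i<j}h_{ij}E_{ij}.
\]
Replace $h_{ij}$ by zero whenever $h_{ij}^2>100L(y_i^2+y_j^2)$. This preserves the martingale property and changes nothing on \eqref{eq:hoef}. After division by $10\sqrt L$, the increments are bounded by $1$, and their conditional variances sum to at most $\sum_{i<j}p_{ij}(y_i^2+y_j^2)\le\delta$. By Freedman's inequality with $t=3\sqrt{\delta L}$, all $d$ modified sums are at most $30L\sqrt\delta$ in absolute value, except with probability $2de^{-9L/4}\le\eta$. On the three events together,
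\[
\bigl|\,\|EUS^{-1/2}\|_F-C(X)\bigr|\le\frac{\bigl|\,\|EUS^{-1/2}\|_F^2-C(X)^2\bigr|}{C(X)}\le\frac{30\,dL}{C(X)\gamma_2\sqrt\delta}.
\]
Adding \eqref{eq:R}, weakened as in the proof of Corollary~\ref{cor}, gives \eqref{eq:orig} with constant $276$ and probability at least $1-3\eta$. \qed

\end{document}
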